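\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}

\title{How Much of the Pareto Principle Survives Byzantine Voters?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Byzantine preferential voting, $n$ nodes of a synchronous network, up to $t<n/3$ of them Byzantine, must agree on a ranking of $m$ candidates. Pareto-Validity demands that $a$ is placed above $b$ whenever all correct nodes prefer $a$ to $b$. This is impossible once $t\ge n/m$. We ask by how many positions such a pair must then be displaced, and show that the answer is governed by the parameter
\[
u=\frac tn\sqrt{\min\{n,\log m\}}.
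\]
For $t\ge n/m$, the optimal worst-case displacement of a deterministic protocol is $mu$, up to powers of $\log(2/u)$, if $u\le1$. It is $m(1-e^{-\Theta(u^2)})$ if $u\ge1$. Consequently, for every fixed $0<\varepsilon<1$, the optimal resilience for displacement $\varepsilon m$ is $\Theta_\varepsilon(\max\{\sqrt n,\,n/\sqrt{\log m}\})$. A constant factor above this threshold, the optimal failure probability of a randomized protocol with a common coin, against a static adversary, is $e^{-\Theta_\varepsilon(n/t)}$.
\end{abstract}

\section{Introduction}

If every voter prefers candidate $a$ to candidate $b$, the outcome should prefer $a$ as well. This weak Pareto principle is about the least one can ask of a voting rule. Melnyk, Wang and Wattenhofer \cite{MWW} carried it over to Byzantine agreement under the name Pareto-Validity, where only the correct voters count. Their goal was a meaningful multi-dimensional validity condition that tolerates a constant fraction of Byzantine nodes.

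Long Condorcet cycles stand in the way. With $m$ candidates, a $1/m$ fraction of Byzantine voters can force any protocol to reverse a pair on which all correct voters agree. This says little about the size of the damage, however. Swapping positions $500$ and $501$ is harmless in most applications. Placing a candidate near the top, and a unanimously better one near the bottom, is not.

This paper determines when the second kind of error can be avoided. If reversed pairs may be $\varepsilon m$ positions apart, for a fixed $0<\varepsilon<1$, the tolerable fraction of Byzantine voters rises from $1/m$ to order $1/\sqrt{\min\{n,\log m\}}$. No error-free protocol does better, even for $\varepsilon=0.99$. In particular, order $\sqrt n$ Byzantine voters can be tolerated for any number of candidates, and a constant fraction cannot. With a constant fraction and sufficiently large $n$ and $m$, even randomized protocols fail with a probability that is bounded away from zero.

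Section \ref{sec:background} gives the model and the precise results. In Section \ref{sec:lower} we construct a profile on a binary tree which yields the lower bounds. In Section \ref{sec:upper} we present the voting rule, which perturbs Borda scores by a carefully structured random function.

\section{Background and Motivation}\label{sec:background}

There are $n$ nodes in a complete synchronous network. At most $t$ of them are Byzantine, where $1\le t<n/3$. Node $i$ holds a strict ranking $r_i$ of $m\ge2$ candidates. We write $r_i(a)$ for the position of $a$, with $1$ being best. All correct nodes must decide on the same ranking $\sigma$, subject to the following condition.

\begin{description}
\item[$\Delta$-Pareto-Validity] If all correct nodes rank $a\succ b$, then $\sigma(a)\le\sigma(b)+\Delta$.
\end{description}

For $\Delta=0$ this is Pareto-Validity, and for $\Delta=m-1$ it is vacuous. Let $\Delta^*=\Delta^*(n,t,m)$ be the least $\Delta\ge0$ that a deterministic protocol can guarantee. Throughout, $\log$ has base two, and
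\[
\beta=t/n,\qquad L=\sqrt{\min\{n,\log m\}},\qquad u=\beta L .
\]
We first recall two standard observations. The first one removes the network from the problem.

\begin{definition}[Protected pairs and slack]
In a profile of $n$ rankings, a pair $(a,b)$ of distinct candidates is \emph{protected} if at most $\beta n$ rankings have $b\succ a$. The \emph{slack} of a ranking $\sigma$ is the least $\Delta\ge0$ such that $\sigma(a)\le\sigma(b)+\Delta$ for all protected pairs $(a,b)$.
\end{definition}

\begin{lemma}\label{lem:reduction}
$\Delta^*$ is the least $\Delta$ such that every profile admits a ranking of slack at most $\Delta$.
\end{lemma}
\begin{proof}
For $t<n/3$, interactive consistency \cite{PSL} gives all correct nodes the same profile, in which the entry of each correct node is its input. Malformed entries are replaced by a default ranking. Every pair on which the correct nodes agree is protected in this profile. The nodes can therefore decide on the lexicographically first ranking of minimum slack.

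Conversely, run a protocol on a profile with all nodes correct, and let $\sigma$ be the decision. If $(a,b)$ is protected, the same execution occurs when the nodes with $b\succ a$ are Byzantine and follow the protocol. Hence $\sigma(a)\le\sigma(b)+\Delta$.
\end{proof}

\begin{lemma}[cf.\ \cite{Greenberg,KZGJ,WMP}]\label{lem:exact}
$\Delta^*=0$ if and only if $\beta m<1$.
\end{lemma}
\begin{proof}
Every ranking contradicts some pair of a directed cycle. A cycle of $k$ protected pairs therefore implies $n\le k\beta n$. So for $\beta m<1$ the protected pairs are acyclic and can be sorted topologically. If $tm\ge n$, give the nodes cyclic shifts of $c_1\succ\dots\succ c_m$, using each shift at most $t$ times. Then $(c_1,c_2),\dots,(c_m,c_1)$ are all protected.
\end{proof}

For example, Pareto-Validity is impossible for $n=m=4$ and $t=1$. Theorem 3 in the March 2018 version of \cite{MWW}, which asserts it for all $t<n/3$, thus needs a restriction on $m$. The argument there excludes only cycles of length three. Our main theorem describes what can be achieved in the remaining range.

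\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds for all $1\le t<n/3$ and $m\ge n/t$.
\begin{enumerate}
\item[(a)] If $u\le1$, then
\[
\frac{c\,mu}{\sqrt{\log(2/u)}}\ \le\ \Delta^*\ \le\ C\,mu\log^4(2/u).
\]
If moreover $m\ge(n/t)^2$, then $\Delta^*\ge c\,mu$.
\item[(b)] If $u\ge1$, then
\[
m\,e^{-Cu^2}\ \le\ m-\Delta^*\ \le\ m\,e^{-cu^2}.
\]
\end{enumerate}
\end{theorem}

For $n\ge\log m\ge\beta^{-2}$, part (b) reads $\Delta^*=m-m^{1-\Theta(\beta^2)}$. The logarithmic factor in the upper bound of (a) cannot be removed altogether, as we show in Appendix \ref{app:comb}.

The second theorem fixes the slack and includes randomized protocols. A protocol \emph{fails} if termination, agreement or validity is violated. An adversary is \emph{static} if it selects the Byzantine nodes independently of the random choices of the protocol. A \emph{common coin} is a source of unbiased random values seen by all nodes.

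\begin{theorem}\label{thm:threshold}
For every $0<\varepsilon<1$ there are $c_\varepsilon,C_\varepsilon>0$ such that the following holds for $\varepsilon m$-Pareto-Validity, for all $1\le t<n/3$ and $m\ge2$.
\begin{enumerate}
\item[(a)] If $t\le c_\varepsilon n/L$, a deterministic protocol achieves it. So does a randomized protocol that never fails and uses an expected polynomial number of real arithmetic operations and random samples.
\item[(b)] If $t\ge C_\varepsilon n/L$, every protocol fails with probability at least $e^{-C_\varepsilon n/t}$ for some input and some static adversary. This holds even with private channels, signatures and a common coin.
\item[(c)] There is a protocol with a common coin that fails with probability at most $e^{-c_\varepsilon n/t}$ against every static adversary.
\end{enumerate}
\end{theorem}

\section{Related Work}

Pareto-Validity was introduced in \cite{MWW}. The threshold in Lemma \ref{lem:exact} goes back to the theory of supermajority rules \cite{Greenberg}. Wood, Mendes and Pulaj \cite{WMP} keep the Pareto condition exact and relax agreement instead. They show that cyclic profiles also obstruct set agreement and approximate agreement. For vectors, convex validity similarly tolerates only a fraction of faults that is inversely proportional to the dimension \cite{MHVG}.

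The same obstacle arises in the fair ordering of transactions, where each replica ranks transactions by arrival time. Kelkar et al.\ \cite{KZGJ} output Condorcet cycles as batches, and Ramseyer and Goel \cite{RG} add a minimality requirement on the batches. These conditions do not bound displacement, since one batch may contain every transaction.

The closest work is by Kiayias, Leonardos and Shen \cite{KLS}. They proposed to bound the distance between wrongly ordered transactions, and $\Delta$-Pareto-Validity is a one-shot form of their \emph{bounded unfairness}. They identify the optimum for a given profile with the directed bandwidth of its dependency graph. They show that it is hard to approximate, and that its maximum over all oriented graphs on $m$ vertices is $m-\Theta(\log m)$. Theorem \ref{thm:main} gives the worst-case directed bandwidth as a function of the supermajority threshold $1-\beta$. We are not aware of an earlier result of this kind.

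Several of our tools are borrowed. Lemma \ref{lem:coupling} uses Marton's coupling method \cite{Marton}, and its conclusion resembles reverse hypercontractivity \cite{MORSS}. Lemma \ref{lem:separation} is a version of the structure theorem of Arora, Rao and Vazirani \cite{ARV,Lee}. Its proof follows the chaining argument as presented by Barak and Steurer \cite{BS}. We include it because we need small sets and a bound in terms of $n$. Lemma \ref{lem:spread} draws on random embeddings for bandwidth \cite{Feige} and on the extraction of tree-like subsets from metric spaces \cite{BLMN}. Random committees go back to Bracha \cite{Bracha}, and Appendix \ref{app:comb} is inspired by the Cantor combs of Chung and Seymour \cite{CS}.

\section{Lower Bounds on the Slack}\label{sec:lower}

We want a profile in which a protected pair leads from any large set of candidates to any other. Applied to the bottom and the top of the consensus ranking, this forces a large slack.

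A natural attempt is to take bit strings as candidates and to let each voter look at one bit. Two large sets then contain strings that differ in few bits. But most voters are indifferent between such strings, whereas we need almost all of them to have the same strict preference. We resolve this by letting the voters share their less significant bits along a tree, which only doubles the number of bits.

\subsection{The Tree Profile}

Let $d$ be a power of two, and consider the complete binary tree with $d$ leaves. A \emph{type} $x$ assigns a bit $x_v$ to each of its $2d-1$ vertices. Let $T$ be the set of types. Each leaf sorts the types by decreasing value of
\[
\sum_{v\text{ on the path from the root to the leaf}}x_v\,2^{\operatorname{depth}(v)},
\]
breaking ties arbitrarily.

Fix a pair $(x,y)$ of types. A vertex $v$ is \emph{settled} if $x$ and $y$ differ somewhere on the path from the root to $v$, and $x$ has bit $1$ at the deepest such vertex. Otherwise $v$ is \emph{open}. Let $O(x,y)$ be the set of open leaves. Every other leaf prefers $x$ to $y$.

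\begin{lemma}\label{lem:coupling}
For every $0<p\le1/2$ there is a distribution $\pi$ on $T\times T$ with the following property. If $\kappa\ge1$ and $X,Y\subseteq T$ each have at least $e^{-\kappa}|T|$ elements, then
\[
\pi\Big(x\in X,\ y\in Y,\ |O(x,y)|\le 2dp+5\sqrt{\kappa d}\Big)\ \ge\ \tfrac14e^{-16\kappa/p}.
\]
\end{lemma}
\begin{proof}
Generate the pairs $(x_v,y_v)$ in breadth-first order, and treat the root as having an open parent. Under $\pi$, the bit $x_v$ is fair. If the parent of $v$ is settled, $y_v$ equals $x_v$ with probability $1-p$. If the parent is open, $y_v$ differs from $x_v$ with probability $1-p$. Given the past, both bits are fair, and each of the four outcomes has probability at least $p/2$. The vertex $v$ is open with probability $p/2$ below a settled parent, and with probability $1/2+p/2$ below an open parent.

We now modify $\pi$ into a distribution $\mu$ on $X\times Y$. Let $1/2+\xi_v$ be the probability that a uniform element of $X$ has bit $1$ at $v$, given that it agrees with the bits of $x$ generated so far. Define $\zeta_v$ in the same way from $Y$ and $y$. At vertex $v$, first draw $(x_v,y_v)$ by the rule of $\pi$. Then, independently with probability $2|\xi_v|$, overwrite $x_v$ by $1$ if $\xi_v>0$ and by $0$ otherwise. Treat $y_v$ likewise, using $\zeta_v$. Under the resulting distribution $\mu$, the type $x$ is uniform on $X$ and $y$ is uniform on $Y$.

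Overwriting changes the pair with probability at most $\eta_v=|\xi_v|+|\zeta_v|$. Given the same past, the steps of $\mu$ and $\pi$ are thus within total variation distance $\eta_v$. The uniform distribution on $X$ has relative entropy at most $\kappa$ with respect to the uniform distribution on $T$. By the chain rule and Pinsker's inequality, $\sum_v2\E_\mu\xi_v^2\le\kappa$. The same holds for $\zeta$. Together with the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{eq:eta}
\sum_v\E_\mu\eta_v^2\le2\kappa,\qquad \sum_v\E_\mu\eta_v\le2\sqrt{\kappa d}.
\end{equation}

Under $\mu$, the conditional probability that $v$ is open is at most $\frac12\mathbf 1[\text{parent open}]+p/2+\eta_v$. Each inner vertex has two children. The expected number of open vertices therefore grows from one level to the next by at most the sum of $p/2+\E_\mu\eta_v$ over the new level. Hence
\[
\E_\mu|O(x,y)|\le\tfrac12+dp+2\sqrt{\kappa d}.
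\]
By Markov's inequality, the event $\mathcal E$ in the statement has $\mu(\mathcal E)\ge1/2$.

It remains to return to $\pi$. Relative entropy is at most the $\chi^2$-divergence, which for the step at $v$ is at most $(2/p)\cdot2\eta_v^2$. The chain rule and \eqref{eq:eta} give $\KL(\mu\|\pi)\le8\kappa/p$. By the data processing inequality,
\[
\KL(\mu\|\pi)\ge\mu(\mathcal E)\ln\frac1{\pi(\mathcal E)}-\ln2,
\]
and the claim follows.
\end{proof}

For $d\le n$ and $|T|\le m$ we obtain the \emph{tree profile} as follows. Assign each node to a leaf, with at most $2n/d$ nodes per leaf. Give each candidate a type, with between $1$ and $2m/|T|$ candidates per type. Each node ranks the candidates in the order in which its leaf ranks their types. The order within a type is arbitrary.

\subsection{Byzantine Strategy}

The distribution $\pi$ does not depend on $X$ and $Y$. The adversary can therefore choose the Byzantine nodes without knowing the outcome.

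\begin{theorem}\label{thm:lower}
Let $1\le\kappa\le u^2/1600$. For every protocol, possibly randomized, there are an input and a static adversary for which the protocol fails to achieve $(1-5e^{-\kappa})m$-Pareto-Validity with probability at least $\frac18e^{-128\kappa/\beta}$.
\end{theorem}
\begin{proof}
Let $d$ be the largest power of two with $d\le L^2/2$. Then $d\le n$, $|T|\le m$ and $\beta\sqrt d\ge u/2\ge20\sqrt\kappa$. With $p=\beta/8$ we get
\[
2dp+5\sqrt{\kappa d}\le\beta d/2 .
\]
At most $t$ nodes are assigned to this many leaves.

Run the protocol on the tree profile with all nodes correct. If it reaches a common decision with probability less than $1/2$, we are done. Otherwise consider the following adversary. It draws $(x,y)$ from $\pi$. If $|O(x,y)|\le\beta d/2$, it corrupts the nodes of the open leaves, and otherwise it corrupts nobody. The corrupted nodes follow the protocol with their rankings from the profile. The execution is then distributed as before and is independent of $(x,y)$.

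Condition on a common decision $\sigma$, and put $k=\lceil2e^{-\kappa}m\rceil$. Let $X$ be the set of types occurring in the last $k$ positions of $\sigma$, and $Y$ the set of types in the first $k$ positions. Both have at least $e^{-\kappa}|T|$ elements. So the event of Lemma \ref{lem:coupling} has probability at least $\frac14e^{-128\kappa/\beta}$. On this event, there are a candidate $a$ of type $x$ among the last $k$ and a candidate $b$ of type $y$ among the first $k$, and all correct nodes prefer $a$ to $b$. Since $e^\kappa\le m$,
\[
\sigma(a)-\sigma(b)\ge m-2k+1>m-4e^{-\kappa}m-1\ge(1-5e^{-\kappa})m .\qedhere
\]
\end{proof}

The Byzantine nodes in this proof never deviate from the protocol, so cryptography and common coins make no difference. Taking $\kappa=\ln(5/(1-\varepsilon))$ proves Theorem \ref{thm:threshold}(b).

For smaller $t$, the adversary cannot afford all open leaves. We then link $a$ to $b$ by a chain of auxiliary candidates and divide the dissenting nodes among the links. This gives the next bound, whose proof is in Appendix \ref{app:chains}.

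\begin{theorem}\label{thm:chains}
There is an absolute constant $c>0$ such that, whenever $\beta m\ge1$,
\[
\Delta^*\ge c\,m\min\Big\{1,\ \beta\sqrt{\min\{n,\log(2\beta m)\}}\Big\}.
\]
\end{theorem}

\section{An Algorithm for $\Delta$-Pareto-Validity}\label{sec:upper}

In Sections \ref{sec:sep} and \ref{sec:spread} we fix a profile. We allow any $n\ge1$ and any real $0<\beta<1/2$, still with $u=\beta L$. We look for a score function $f$ with two properties: $f(a)$ is never much larger than $f(b)$ for a protected pair $(a,b)$, and no short interval contains many scores. Sorting by $f$ then gives small slack. The average position, which is the Borda score, has the first property but not the second.

For a set $S$ of candidates and arbitrary candidates $a,b$, define
\[
r_i^S(a)=|\{z\in S: r_i(z)\le r_i(a)\}|,\qquad
\bar r_S(a)=\frac1n\sum_i r_i^S(a),\qquad
D_S(a,b)=\frac1n\sum_i|r_i^S(a)-r_i^S(b)|.
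\]
The function $D_S$ is a pseudometric, and $D_S\le D_V$ for $S\subseteq V$. Every protected pair $(a,b)$ satisfies
\begin{equation}\label{eq:borda}
D_S(a,b)+\bar r_S(a)-\bar r_S(b)=\frac2n\sum_i\max\{0,\ r_i^S(a)-r_i^S(b)\}\le2\beta|S|.
\end{equation}
We may thus add any function that is $1$-Lipschitz for $D_S$ to the Borda score without losing the first property. We use this freedom to obtain the second.

\subsection{Separating the Candidates}\label{sec:sep}

We need Gaussian concentration in the following form \cite[Theorem 5.5]{BLM}. If $F$ is an $\alpha$-Lipschitz function of a standard Gaussian vector, then $\E e^{\lambda(F-\E F)}\le e^{\lambda^2\alpha^2/2}$ for all real $\lambda$. For an event $\mathcal E$ of probability $p>0$, Jensen's inequality then gives $\lambda\E[F-\E F\mid\mathcal E]\le\lambda^2\alpha^2/2+\ln(1/p)$. Optimizing over $\lambda$,
\begin{equation}\label{eq:gauss}
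\big|\E[F\mid\mathcal E]-\E F\big|\le\alpha\sqrt{2\ln(1/p)}.
\end{equation}

\begin{lemma}\label{lem:separation}
There are absolute constants $0<c_1\le1/2$ and $C_1>0$ with the following property. For every set $S$ of $s\ge2$ candidates and every $1\le\tau\le L$, there are $A,B\subseteq S$, each of size at least $e^{-C_1\tau^2}s$, such that
\[
D_S(a,b)>c_1\tau s/L\qquad\text{for all }a\in A,\ b\in B.
\]
For $\tau=1$, such sets can be found in expected polynomial time.
\end{lemma}
\begin{proof}
Put $\rho=D_S/s\le1$. Take independent standard Gaussians $g_{ij}$, and for $a\in S$ let
\[
Z_a=\frac1{\sqrt{ns}}\sum_{i=1}^n\ \sum_{j=1}^{r_i^S(a)}g_{ij}.
\]
Then $Z_a$ has variance at most $1$, and $Z_a-Z_b$ has variance $\rho(a,b)$. The usual bound on Gaussian maxima gives $\E\max_aZ_a\le\sqrt{2\ln s}$. Doob's $L^2$ inequality, applied to each inner sum, gives $\E\max_aZ_a\le2\sqrt n$. Therefore
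\begin{equation}\label{eq:width}
\E\max_aZ_a\le2L.
\end{equation}

Call $(a,b)$ \emph{stretched} if $Z_b-Z_a\ge\tau$. The average of $\rho$ over $S\times S$ is $(s^2-1)/(3s^2)\ge1/4$, so at least an eighth of all pairs have $\rho\ge1/9$. The expected number of stretched pairs is thus at least $\gamma s^2$, where $\gamma=\frac18\Pr[g_{11}\ge3\tau]$. Fix an absolute constant $K\ge1$ such that $\gamma/8\ge e^{-K^2\tau^2/2}$ for all $\tau\ge1$, and set
\[
k=\lfloor4L/\tau\rfloor+1\le5L/\tau,\qquad\delta=\frac1{16K^2k}.
\]
Scan the unordered pairs in a fixed order, and greedily build a maximal family $M$ of disjoint stretched pairs with $\rho\le\delta$. We claim that $\nu:=\E|M|\le\gamma s/8$.

Suppose not. Replacing $g$ by $-g$ reverses every pair of $M$. So each $a$ has the same probability $p_a$ of being a first entry in $M$ as of being a second entry, and $\sum_ap_a=\nu$. For $0\le j\le k$ let
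\[
F_j(a)=\max\{Z_b-Z_a:\ b\in S,\ \rho(a,b)\le j\delta\},\qquad
\Phi_j=\sum_a\frac{p_a}{\nu}\,\E F_j(a).
\]
Each $F_j(a)$ is nonnegative and is Lipschitz in $g$ with constant $\sqrt{k\delta}=1/(4K)$. For $(a,b)\in M$ and $j<k$, the triangle inequality gives $F_{j+1}(a)\ge\tau+F_j(b)$. Sum this over $M$, take expectations, and apply \eqref{eq:gauss} on both sides. Using Jensen's inequality in the second step, we obtain
\[
\Phi_{j+1}-\Phi_j\ \ge\ \tau-\frac1{2K}\sum_{a:\,p_a>0}\frac{p_a}\nu\sqrt{2\ln\frac1{p_a}}
\ \ge\ \tau-\frac1{2K}\sqrt{2\ln\frac s\nu}\ \ge\ \frac\tau2 .
\]
So $\Phi_k\ge k\tau/2>2L$. But $\E F_k(a)\le2L$ for every $a$ by \eqref{eq:width}. This contradiction proves the claim.

Delete the candidates that occur in $M$. This destroys at most $4|M|s$ ordered pairs, so in expectation at least $\gamma s^2/2$ stretched pairs remain. With probability at least $\gamma/4$, at least $\gamma s^2/4$ remain. Assume this happens, and let $q=\lceil\gamma s/8\rceil$. Since $2(q-1)s<\gamma s^2/4$, there is a remaining stretched pair whose first entry is not among the $q-1$ remaining candidates of smallest $Z$, and whose second entry is not among the $q-1$ of largest $Z$.

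Let $A$ consist of the $q$ remaining candidates of smallest $Z$, and $B$ of the $q$ of largest $Z$. Then every pair in $A\times B$ is stretched. By the maximality of $M$, all these pairs have $\rho>\delta\ge\tau/(80K^2L)$. This proves the lemma with $c_1=1/(80K^2)$ and $C_1=K^2/2$. For $\tau=1$ an attempt succeeds with constant probability, and success can be checked.
\end{proof}

One separation suffices when $u$ is large.

\begin{lemma}\label{lem:large}
If $u\ge1$, there is a ranking of slack at most $m(1-e^{-Cu^2})$, for an absolute constant $C$.
\end{lemma}
\begin{proof}
It is enough to find disjoint sets $A,B$ of size at least $k\ge me^{-Cu^2}$ such that no pair in $A\times B$ is protected. Placing $B$ first and $A$ last then gives slack at most $m-k$. We use a \emph{halving step}: given two sets and a real function, one can keep at least half of each set so that all values on one are at least all values on the other. To do so, keep the upper half of the set with the larger median and the lower half of the other set.

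Suppose $\beta\le c_1/2$. Apply Lemma \ref{lem:separation} to the set $S$ of all candidates with $\tau=2u/c_1\in[1,L]$. This gives two sets at distance more than $2\beta m$. After a halving step, and a renaming if necessary, $\bar r_S(a)\ge\bar r_S(b)$ for all $a\in A$ and $b\in B$. By \eqref{eq:borda}, no such pair is protected.

Suppose $\beta>c_1/2$. Then $L=O(u)$, so $k\ge2^{-L^2}m/3$ is enough. If $L^2=\log m$, the trivial slack $m-1$ suffices. If $L^2=n$, start from two disjoint sets of size $\lfloor m/2\rfloor$ and apply one halving step for each $r_i$. Every ranking now places one set entirely above the other. Let $B$ be a set that is on top in at least $n/2$ rankings, and let $A$ be the other one. Since $\beta<1/2$, no pair in $A\times B$ is protected.
\end{proof}

\subsection{Spreading the Scores}\label{sec:spread}

Now let $u\le1$. Put
\[
c_0=\min\{c_1,e^{-C_1}\},\qquad w=um,\qquad \ell=\lceil\log(2/u)/c_0\rceil,\qquad\theta=\frac1{4\ell w}.
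\]
The next lemma spreads out half of any given set. Its guarantee survives the addition of an arbitrary fixed function, so the rest of the set can be treated separately.

\begin{lemma}\label{lem:spread}
Assume $w\ge1$. For every nonempty set $V$ of candidates there are a subset $V'\subseteq V$ and a random real function $h$ on all candidates with the following properties.
\begin{enumerate}
\item[(i)] $|V'|\ge|V|/2$, and $V'=V$ if $|V|\le w$.
\item[(ii)] Every protected pair $(a,b)$ always satisfies $h(a)-h(b)\le4\ell u|V|/c_0^2$.
\item[(iii)] For any fixed real function $F$, let $N(x)$ be the number of $a\in V'$ with $F(a)+h(a)\in[x,x+w]$. Then $\E\int_{\mathbb R}(e^{\theta N(x)}-1)\,dx\le m$.
\end{enumerate}
\end{lemma}
\begin{proof}
We build a binary tree of sets with root $V$. A set $S$ with $|S|\le w$ is a leaf. Otherwise take $A,B\subseteq S$ from Lemma \ref{lem:separation} with $\tau=1$. The function $a\mapsto D_V(a,A)$ vanishes on $A$ and exceeds $c_0|S|/L$ on $B$. Divide $(0,c_0|S|/L)$ into $2\ell$ open intervals of equal length. One of them contains the values of at most $|S|/(2\ell)$ members of $S$. Discard these members. Those with smaller values form the child $S_0\supseteq A$, and those with larger values form the child $S_1\supseteq B$. Then
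\[
|S_0|,|S_1|\le(1-c_0)|S|,\qquad D_V(S_0,S_1)\ge\frac{c_0|S|}{2\ell L}.
\]
The tree has height at most $\ell$, because $(1-c_0)^\ell m\le w$. Each level of inner vertices discards at most $|V|/(2\ell)$ candidates. So the union $V'$ of the leaves satisfies (i). From now on the tree is fixed.

For every set $S$ of the tree, draw an independent uniform shift $\lambda_S\in[0,|S|]$. For $a\in V'$ let $\varphi(a)=\sum_{S\ni a}\lambda_S$. This function is constant on each leaf. If $a,b\in V'$ lie in different children of $S$, a geometric sum gives $|\varphi(a)-\varphi(b)|\le|S|/c_0$. Thus $\varphi$ is $\Lambda$-Lipschitz for $D_V$, with $\Lambda=2\ell L/c_0^2$. Extend it to all candidates by
\[
\varphi(a)=\min_{b\in V'}\big(\varphi(b)+\Lambda D_V(a,b)\big),
\]
which preserves the Lipschitz constant. Let $h=\varphi+\Lambda\bar r_V$. By \eqref{eq:borda}, every protected pair has $h(a)-h(b)\le2\Lambda\beta|V|$, which is (ii).

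For (iii), let $N_S(x)$ count the $a\in S\cap V'$ for which
\[
F(a)+\Lambda\bar r_V(a)+\sum_{S'\subseteq S,\ S'\ni a}\lambda_{S'}\ \in\ [x,x+w],
\]
where $S'$ ranges over sets of the tree. Let $q_S(x)=\E e^{\theta N_S(x)}-1$ and $I_S=\int q_S$. The shift $\lambda_S$ moves all these values together, is independent of the other shifts, and has density at most $1/|S|$. Hence $q_S(x)\le I_S/|S|$ for every $x$.

We show by induction on $j\le\ell$ that $I_S\le|S|/(2\ell-j)$ if the subtree of $S$ has height at most $j$. For a leaf we have $\theta N_S\le1$, and so
\[
I_S\le2\theta\,\E\int N_S=2\theta w|S|=|S|/(2\ell).
\]
For an inner vertex put $z=2\ell-j+1$. The two subtrees are independent, and the shift $\lambda_S$ does not change the integral. Therefore
\[
I_S=\int\big(q_{S_0}+q_{S_1}+q_{S_0}q_{S_1}\big)\le|S|\Big(\frac1z+\frac1{z^2}\Big)\le\frac{|S|}{z-1}.
\]
At the root this gives $I_V\le|V|/\ell\le m$.
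\end{proof}

\begin{algorithm}[ht]
\caption{Perturbed Borda rule (for $u\le1$)}\label{alg:rule}
\begin{algorithmic}[1]
\If{$\beta m<1$}
\State \Return a topological order of the protected pairs
\EndIf
\State $V\gets$ all candidates, $f\gets0$
\While{$V\neq\emptyset$}
\State Obtain $V'$ and $h$ from Lemma \ref{lem:spread}, with fresh random shifts
\State $f\gets f+h$, $V\gets V\setminus V'$
\EndWhile
\State \Return the candidates sorted by increasing $f$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:rule}
There is an absolute constant $C$ such that, for $u\le1$, Algorithm \ref{alg:rule} returns a ranking of slack at most $Cmu\log^4(2/u)$ with probability at least $1/2$. It runs in expected polynomial time, counting real operations and random samples at unit cost.
\end{theorem}
\begin{proof}
If $\beta m<1$, the slack is zero by the proof of Lemma \ref{lem:exact}. Otherwise $w\ge\beta m\ge1$. By Lemma \ref{lem:spread}(i), the loop is executed at most $\lceil\log(1/u)\rceil+1\le\ell$ times, and the sizes of the sets $V$ sum to at most $2m$. By (ii), every protected pair satisfies
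\begin{equation}\label{eq:gap}
f(a)-f(b)\le8\ell w/c_0^2 .
\end{equation}

The trees do not depend on the shifts, so we may condition on all of them. Consider one iteration, and condition also on the shifts of all other iterations. Apply (iii) with $F=f-h$. By Markov's inequality, the integral is at most $2\ell m$ with probability at least $1-1/(2\ell)$. With probability at least $1/2$, this holds for all iterations at once.

Assume it does. If an interval of length $w/2$ contains the scores of $k$ members of $V'$, then $N(x)\ge k$ on a set of measure $w/2$. Hence $(w/2)(e^{\theta k}-1)\le2\ell m$, and
\[
k\le4\ell w\ln(1+4\ell/u)=O(\ell^2w).
\]
The sets $V'$ partition the candidates, so every interval of length $w/2$ contains the scores of $O(\ell^3w)$ candidates in total. If a protected pair $(a,b)$ is reversed, all candidates between $b$ and $a$ have scores in $[f(b),f(a)]$. By \eqref{eq:gap}, this range is covered by $O(\ell)$ such intervals. The slack is therefore $O(\ell^4w)$. The running time follows from Lemma \ref{lem:separation}, since each tree has $O(m)$ vertices.
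\end{proof}

Theorem \ref{thm:main} now follows by collecting the bounds. The short calculation is in Appendix \ref{app:main}.

\subsection{Reaching Agreement}

Choose $0<u_\varepsilon\le1/3$ such that the bound of Theorem \ref{thm:rule} is at most $\varepsilon m$ for all $u\le u_\varepsilon$. The slack of a ranking is easy to check, so the nodes do not have to trust each other's random choices.

\begin{algorithm}[ht]
\caption{Agreement with $\varepsilon m$-Pareto-Validity (for $t<n/3$ and $u\le u_\varepsilon$)}\label{alg:agree}
\begin{algorithmic}[1]
\State Agree on a profile by interactive consistency on the input rankings
\State Repeat Algorithm \ref{alg:rule} locally until it returns a ranking of slack at most $\varepsilon m$
\State Agree on the vector of these proposals by interactive consistency
\State Decide on the first proposal whose slack is at most $\varepsilon m$
\end{algorithmic}
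\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:threshold}(a)]
Let $u\le u_\varepsilon$. The deterministic protocol comes from Lemma \ref{lem:reduction} and Theorem \ref{thm:rule}. In Algorithm \ref{alg:agree}, the proposal of every correct node passes the final test, and all correct nodes apply this test to the same data. This gives agreement and validity. Each correct node needs at most two attempts in expectation. Interactive consistency takes $O(t)$ rounds and polynomial work \cite{GM}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}(c)]
The nodes first agree on a profile. If $\beta>u_\varepsilon/e^2$, they use the coin to select one entry and decide on it. This fails with probability at most $\beta<e^{-1}\le\exp(-u_\varepsilon/(e^2\beta))$.

Otherwise let $k=\lfloor(u_\varepsilon/(e^2\beta))^2\rfloor\ge1$. The coin selects $k$ entries independently and uniformly. Apply Theorem \ref{thm:rule} to this profile of $k$ rankings with the fraction $\beta'=u_\varepsilon/\sqrt k$. Its parameter is $\beta'\sqrt{\min\{k,\log m\}}\le u_\varepsilon$, so it has a ranking of slack at most $\varepsilon m$. The nodes decide on the lexicographically first such ranking.

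Validity can fail only if more than $s=u_\varepsilon\sqrt k$ samples are Byzantine. Against a static adversary, their number is binomial with mean at most $\beta k\le s/e^2$. By the Chernoff bound, the failure probability is at most $(e\beta k/s)^s\le e^{-s}$. Finally, $s\ge u_\varepsilon^2/(11\beta)$.
\end{proof}

\section{Discussion and Future Work}

Allowing a displacement of $\varepsilon m$ changes the dependence of the resilience on the number of candidates from $1/m$ to $1/\sqrt{\log m}$, until the floor of order $\sqrt n$ Byzantine nodes is reached. It does not give the constant fraction that was sought in \cite{MWW}. Our constants are large and have not been optimized, so the results describe asymptotic behavior rather than small elections.

For $u\to0$ we have not determined the right power of $\log(2/u)$. The example in Appendix \ref{app:comb} is quite different from the tree profile, and it would be interesting to know whether the two obstructions can be combined. We also leave open whether small slack can be achieved together with a good approximation of the Kemeny median, the second goal of \cite{MWW}. For transaction ordering, a natural next step is a version of Algorithm \ref{alg:rule} in which candidates arrive over time.

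\appendix

\section{Proof of Theorem \ref{thm:chains}}\label{app:chains}

If $1\le\beta m<2^{11}$, the claim follows from $\Delta^*\ge1$ (Lemma \ref{lem:exact}) for small enough $c$. So assume $\beta m\ge2^{11}$. Let $d$ be the largest power of two with $d\le\min\{n,\frac18\log(\beta m)\}$. Then
\[
d\ge\tfrac1{32}\min\{n,\log(2\beta m)\},\qquad |T|^2\le16^d\le\sqrt{\beta m}.
\]
Put $s=\lceil18/(\beta\sqrt d)\rceil$. Call an ordered pair $(x,y)$ of types \emph{close} if $|O(x,y)|\le9\sqrt d$. For every close pair, reserve its own auxiliary candidates $z_1,\dots,z_{s-1}$. This uses at most $18\sqrt{\beta m}/\beta\le m/2$ candidates. Build the tree profile on the remaining $m'\ge m/2$ \emph{main} candidates.

The auxiliary candidates of a close pair $(x,y)$ are inserted as follows. At most $18n/\sqrt d\le st$ nodes belong to open leaves. Divide them into parts $1,\dots,s$ of size at most $t$.
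\begin{itemize}
\item A node in part $j$ places $z_j\succ\dots\succ z_{s-1}$ above all main candidates, and $z_1\succ\dots\succ z_{j-1}$ below all main candidates.
\item Every other node prefers type $x$ to type $y$. It places $z_1\succ\dots\succ z_{s-1}$ below all candidates of type $x$ and above all candidates of type $y$.
\end{itemize}
Let $z_0$ and $z_s$ be distinct main candidates of types $x$ and $y$, respectively. Only nodes in part $j$ can prefer $z_j$ to $z_{j-1}$. So all $s$ pairs $(z_{j-1},z_j)$ are protected.

Now take any ranking $\sigma$. Let $X$ be the set of types of its last $\lceil m'/4\rceil$ main candidates, and $Y$ that of its first $\lceil m'/4\rceil$ main candidates. Both have at least $|T|/8$ elements. Apply Lemma \ref{lem:coupling} with $\kappa=\ln8$ and $p=1/(2d)$. Since $1+5\sqrt{d\ln8}\le9\sqrt d$, there is a close pair in $X\times Y$. The corresponding main candidates satisfy $\sigma(z_0)-\sigma(z_s)\ge m'/2-1\ge m/8$. One of the $s$ protected pairs of the chain is therefore displaced by at least
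\[
\frac m{8s}\ \ge\ \frac m{152}\min\{1,\beta\sqrt d\}.
\]
Lemma \ref{lem:reduction} completes the proof. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

The upper bounds on $\Delta^*$ follow from Lemma \ref{lem:reduction}, together with Theorem \ref{thm:rule} for $u\le1$ and Lemma \ref{lem:large} for $u\ge1$.

If $m\ge\beta^{-2}$, then $\log(2\beta m)\ge\frac12\log m$, and Theorem \ref{thm:chains} gives
\begin{equation}\label{eq:linear}
\Delta^*=\Omega\big(m\min\{1,u\}\big).
\end{equation}
If $m<\beta^{-2}$, then $L^2\le2\log(1/\beta)$, and so $u\le2\sqrt\beta$. Hence $\log(2/u)\ge\frac12\log(1/\beta)\ge L^2/4$, which means $u/\sqrt{\log(2/u)}\le2\beta$. Theorem \ref{thm:chains} gives $\Delta^*=\Omega(\beta m)$. The two cases together prove (a).

For (b), let $u_0$ be a sufficiently large absolute constant. If $u\ge u_0$, Theorem \ref{thm:lower} with $\kappa=u^2/1600$ gives
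\[
m-\Delta^*\le5me^{-u^2/1600}\le me^{-u^2/3200}.
\]
If $1\le u\le u_0$, then $m\ge\log m\ge\beta^{-2}$. So \eqref{eq:linear} gives $\Delta^*=\Omega(m)$, which implies the claim for small enough $c$. \qed

\section{A Logarithmic Factor Is Necessary}\label{app:comb}

\begin{theorem}
There is a sequence of parameters with $t=1$, $m\ge n$ and $u\to0$ along which
\[
\Delta^*=\Omega\bigg(mu\,\frac{\sqrt{\log(1/u)}}{\log\log(1/u)}\bigg).
\]
\end{theorem}
\begin{proof}
For an integer $J\ge2$, let $Q=4J^2$ and $n=Q^J$. The candidates form classes $K_1,\dots,K_n$, indexed cyclically. The class $K_i$ is a singleton if $Q$ does not divide $i$. It has size $4JQ^{j-1}$ if $Q^j$, with $1\le j\le J$, is the largest power of $Q$ dividing $i\in\{1,\dots,n\}$. Thus $n\le m\le n(1+4J^2/Q)=2n$. The nodes hold the $n$ cyclic shifts of $K_1\succ\dots\succ K_n$. All pairs in $K_i\times K_{i+1}$ are then protected.

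We show that every ranking has slack at least $J-1$. Take a ranking of slack $\Delta\le J$. Let the \emph{span} $[a_i,b_i]$ of $K_i$ be the smallest interval containing its positions. Then $b_i\le a_{i+1}+\Delta$ for all $i$.

Suppose $Q^j$ divides $i$, where $2\le j\le J$. Let $q$ be the first index after $i$ with $a_q\le a_i$, and let $p$ be the last index in $[i,q)$ with $b_p\ge b_i$. All classes strictly between $p$ and $q$ have their spans in the interior of $[a_i,b_i]$. Moreover,
\[
(q-p)\Delta\ge b_p-a_q\ge|K_i|-1\ge3JQ^{j-1}.
\]
So one of these classes has an index divisible by $Q^{j-1}$. Starting from $K_n$ and repeating this step, we find $J$ distinct classes with nested spans. Let $x$ be a position that lies in all these spans.

For each of these classes $K_i$, let $q$ be the first index after $i$ with $a_q\le x$. This index comes no later than the next of the $J$ classes in cyclic order, so we obtain $J$ distinct classes $K_q$. Also $b_{q-1}\ge x$, and therefore $a_q\in[x-\Delta,x]$. This interval thus contains $J$ candidates, which proves $\Delta\ge J-1$.

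Finally, $mu\le2\sqrt{\log(2n)}=O(\sqrt{J\log J})$ and $\log(1/u)=\Theta(J\log J)$. The claim follows.
\end{proof}

\end{document}
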